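\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{\textbf{A short proof of the sharp condition for block signal recovery via $l_2/l_1$-minimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Huang, Wang, Wang and Zhang, extending a theorem of Zhang and Li, proved that $l_2/l_1$-minimization stably recovers block sparse signals whenever $\delta_{ts|\I}<t/(4-t)$, where $0<t<4/3$ and $ts\geq2$. We give a short, self-contained proof of this theorem with the same error constants. It compares one pair of sparse vectors and treats all $t$ at once. The main idea is to divide the $ts$ available blocks between the head and the tail of the error in the ratio $3:1$ instead of $1:1$. This ratio also explains the endpoint $4/3$.
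\end{quote}

{\bf AMS Classification (2020)}:~~94A12, 90C25

\section{Introduction}

Compressed sensing asks for the reconstruction of a signal $x\in\mathbb{R}^N$ from measurements
\begin{equation}\label{model}
b=\Phi x+\xi,\qquad \|\xi\|_2\leq\rho,
\end{equation}
where $\Phi\in\mathbb{R}^{M\times N}$ and $M<N$. If $x$ is sparse and $\Phi$ has the restricted isometry property of Cand\`es and Tao \cite{CT}, this can be done by $l_1$-minimization.

In many applications the nonzero entries come in groups. Given block lengths $\I=\{d_1,\dots,d_l\}$ with sum $N$, cut $x$ into consecutive blocks $x[i]\in\mathbb{R}^{d_i}$ and put
$$\|x\|_{2,\I}=\sum_{i=1}^l\|x[i]\|_2,\qquad \|x\|_{2,\infty}=\max_{1\leq i\leq l}\|x[i]\|_2.$$
A vector with at most $s$ nonzero blocks is called block $s$-sparse. The convex program adapted to such signals is the $l_2/l_1$-minimization
\begin{equation}\label{prog}
\min_z\|z\|_{2,\I}\quad\mbox{subject to}\quad\|\Phi z-b\|_2\leq\rho.
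\end{equation}
Eldar and Mishali \cite{EM} analysed it by means of the following constants.

\begin{definition}
For a positive integer $k$, the block restricted isometry constant $\delta_{k|\I}$ of $\Phi$ is the least $\delta\geq0$ such that
\begin{equation}\label{rip}
(1-\delta)\|z\|_2^2\leq\|\Phi z\|_2^2\leq(1+\delta)\|z\|_2^2
\end{equation}
for all block $k$-sparse $z$. As in \cite{HWWZ}, non-integer orders are rounded up: $\delta_{ts|\I}=\delta_{\lceil ts\rceil|\I}$.
\end{definition}

The condition $\delta_{2s|\I}<\sqrt2-1$ was shown in \cite{EM} to guarantee recovery. Lin and Li \cite{LL} obtained the conditions $\delta_{2s|\I}<0.4931$ and $\delta_{s|\I}<0.307$, and Chen and Li \cite{CL} obtained $\delta_{ts|\I}<\sqrt{(t-1)/t}$ for $t>1$. For blocks of length one, Cai and Zhang \cite{CZ13,CZ14} found the sharp thresholds for $t=1$ and for $t\geq4/3$, and conjectured that the threshold for $0<t<4/3$ is $t/(4-t)$. Zhang and Li \cite{ZL} proved the conjecture, and Huang, Wang, Wang and Zhang \cite{HWWZ} extended their result to blocks.

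The purpose of this article is to give a simple proof of that extension, which we now state. For an integer $1\leq s\leq l$, let $x_{\max(s)}$ be obtained from $x$ by keeping $s$ blocks of largest $l_2$ norm and setting the others to zero. Write $x_{-\max(s)}=x-x_{\max(s)}$ and $\tilde t=\max\{\sqrt t,t\}$.

\begin{theorem}[{\cite[Theorem 1.1]{HWWZ}}]\label{main}
Let $0<t<4/3$ and $ts\geq2$, and suppose that
\begin{equation}\label{cond}
\delta:=\delta_{ts|\I}<\frac{t}{4-t}.
\end{equation}
Put $D=t+(t-4)\delta>0$. If $x$ satisfies \eqref{model} and $x^*$ solves \eqref{prog}, then
\begin{equation}\label{bound}
\|x^*-x\|_2\leq\frac{2\sqrt2\,\rho\,\tilde t\sqrt{1+\delta}}{D}
+\frac12\sqrt{\frac2s}\bigg(\frac{8\delta+4\sqrt{D\delta}}{D}+1\bigg)\|x_{-\max(s)}\|_{2,\I}.
\end{equation}
\end{theorem}

\begin{remark}
Call the $s$ largest blocks of $x^*-x$ its head, and the rest its tail. The proofs in \cite{ZL,HWWZ} test \eqref{rip} on vectors with about $ts/2$ blocks in each. They use three convex decompositions of the tail and four pairs of test vectors. These are combined by one identity for $t<1$ and by another for $t\geq1$. The most recent treatment we know, by R.~Y.~Zhang \cite{RYZ}, reworks this construction for the LASSO and keeps both the even split and the two cases. With the split $3:1$, one pair of test vectors suffices. The combining identities, the case distinction and the convex decompositions all disappear.
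\end{remark}

\begin{remark}
Several ingredients are borrowed. The pair of vectors in \eqref{pair} is, up to scaling, one of the pairs of \cite{ZL}, and subtracting two squares to cancel the tail is a device of \cite{CZ14}. Our greedy choice of a single tail vector is the linear programming counterpart of the sparse decomposition in \cite{CZ14,XX}. Lemma \ref{sample} rests on the classical variance formula for sampling without replacement; an identity of this kind is used in \cite{CZ13} to compare isometry constants of different orders. The inequality of Lemma \ref{key} is essentially the one reached in \cite{ZL,HWWZ,RYZ}, and we pass from it to \eqref{bound} as in \cite{HWWZ}. What is new is the proof of that inequality: we find an estimate that is affine in the split, and evaluate it at $3:1$.
\end{remark}

Taking $\rho=0$ and $x_{-\max(s)}=0$ in \eqref{bound} gives exact recovery.

\begin{corollary}
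Under the hypotheses of Theorem \ref{main}, every block $s$-sparse $x$ is the unique solution of \eqref{prog} with $b=\Phi x$ and $\rho=0$.
\end{corollary}

For completeness we also include the example of \cite{CZ14,HWWZ}, which shows that the constant in \eqref{cond} cannot be increased.

\begin{theorem}\label{sharp}
Let $0<t<4/3$ and $l\geq2s$. There is a matrix $\Phi\in\mathbb{R}^{(N-1)\times N}$ with $\delta_{ts|\I}<t/(4-t)+1/s$ that maps two distinct block $s$-sparse vectors to the same point. If $ts$ is an integer, this matrix has $\delta_{ts|\I}=t/(4-t)$.
\end{theorem}

Section 2 contains two lemmas, Section 3 deduces the theorems, and Section 4 concludes.

\section{Auxiliary lemmas}

For a set $\Pi$ of block indices, $z_\Pi$ denotes the vector that agrees with $z$ on the blocks in $\Pi$ and vanishes elsewhere. Note that $\|z\|_2^2\leq\|z\|_{2,\infty}\|z\|_{2,\I}$ for every $z$.

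Throughout this section $k,s\geq2$ are integers, $\delta=\delta_{k|\I}$, $S$ is a set of $s$ block indices, and $a$ is a vector with $a=a_S$. Define the symmetric bilinear form
$$R(y,z)=(1+\delta)\langle y,z\rangle-\langle\Phi y,\Phi z\rangle,\qquad R(z)=R(z,z).$$
Then \eqref{rip} reads
\begin{equation}\label{R}
0\leq R(z)\leq2\delta\|z\|_2^2\qquad\mbox{for all block $k$-sparse }z.
\end{equation}
The quadratic form $R$ need not be convex, but it obeys Jensen's inequality for random subsets of a fixed size.

\begin{lemma}\label{sample}
Let $1\leq m\leq s$ be an integer, let $\Pi$ be a uniformly random $m$-element subset of $S$, and put $p=m/s$. Then
$$\E\,a_\Pi=pa,\qquad \E\|a_\Pi\|_2^2=p\|a\|_2^2,\qquad \E R(a_\Pi)\geq p^2R(a).$$
\end{lemma}

\begin{proof}
Each event $\{i\in\Pi\}$, $i\in S$, has probability $p$, which gives the two equalities. The indicators of these events have variance $p(1-p)$ and pairwise covariance $\frac{m(m-1)}{s(s-1)}-p^2=-\frac{p(1-p)}{s-1}$. Writing $a_i=a_{\{i\}}$ and summing over indices in $S$, we get
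\begin{align*}
\E R(a_\Pi)-p^2R(a)&=p(1-p)\bigg(\sum_iR(a_i)-\frac1{s-1}\sum_{i\neq j}R(a_i,a_j)\bigg)\\
&=\frac{p(1-p)}{s-1}\sum_{i<j}R(a_i-a_j).
\end{align*}
This is nonnegative by \eqref{R}, since each $a_i-a_j$ is block $2$-sparse.
\end{proof}

The next lemma is the heart of the proof.

\begin{lemma}\label{key}
Let $0<t\leq\min\{k/s,4/3\}$. If $w_S=0$, $\|w\|_{2,\infty}\leq r$ and $\|w\|_{2,\I}\leq sr$, then
\begin{equation}\label{keyineq}
t\,R(a,a+w)\leq\delta\big(3\|a\|_2^2+sr^2\big).
\end{equation}
\end{lemma}

\begin{proof}
The right side is nonnegative, so we may assume $t=\min\{k/s,4/3\}$. Let $m$ be an integer with
\begin{equation}\label{range}
ts/2\leq m\leq\min\{s,ts\},
\end{equation}
and put $p=m/s$ and $q=t-p$. Then $p>0$ and $0\leq q\leq p\leq1$.

First we replace $w$ by a sparse vector. Write $R(a,u)=\langle g,u\rangle$, and maximize this linear function of $u$ subject to
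$$u_S=0,\qquad\|u\|_{2,\infty}\leq r,\qquad\|u\|_{2,\I}\leq qsr.$$
A maximizer $u$ is found greedily: point each $u[j]$ along $g[j]$, and spend the budget $qsr$ in portions of size $r$ (the last possibly smaller) on the blocks $j\notin S$ in decreasing order of $\|g[j]\|_2$. This $u$ has at most $\lceil qs\rceil=\lceil ts\rceil-m\leq k-m$ nonzero blocks. The constraints, which $qw$ also satisfies, give
\begin{equation}\label{u}
\|u\|_2^2\leq qsr^2,\qquad R(a,u)\geq qR(a,w).
\end{equation}

Next let $\Pi$ be as in Lemma \ref{sample}. Both $a_\Pi+u$ and $\frac qpa_\Pi-u$ are block $k$-sparse, so \eqref{R} yields
\begin{align}
\notag 2\delta\big(\|a_\Pi\|_2^2+\|u\|_2^2\big)&\geq R(a_\Pi+u)-R\Big(\frac qp\,a_\Pi-u\Big)\\
\label{pair}&=\frac{p^2-q^2}{p^2}\,R(a_\Pi)+\frac{2(p+q)}{p}\,R(a_\Pi,u).
\end{align}
Take expectations and apply Lemma \ref{sample} and \eqref{u}. Since $p\geq q$ and $p+q=t$, we obtain
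\begin{equation}\label{affine}
2\delta\big(p\|a\|_2^2+qsr^2\big)\geq t\big((p-q)R(a)+2qR(a,w)\big).
\end{equation}

Both $m=\lfloor3ts/4\rfloor$ and $m=\lceil3ts/4\rceil$ satisfy \eqref{range}. Indeed, if $t=4/3$ they equal $s$. Otherwise $ts=k\geq2$, and $3k/4$ lies between the integers $\lceil k/2\rceil$ and $\min\{s,k\}$. Now with $q=t-p$, both sides of \eqref{affine} are affine functions of $p$. Hence \eqref{affine} also holds at the intermediate point $p=3t/4$, $q=t/4$. There it is \eqref{keyineq} multiplied by $t/2$.
\end{proof}

\section{Proofs of main results}

\noindent\textbf{Proof of Theorem \ref{main}.}
Let $k=\lceil ts\rceil$. The hypotheses give $k,s\geq2$ and $t\leq\min\{k/s,4/3\}$. Put
$$h=x^*-x,\quad a=h_{\max(s)}=h_S,\quad w=h-a,\quad H=\|a\|_2,\quad\sigma=\frac{\|x_{-\max(s)}\|_{2,\I}}{\sqrt s},$$
where $S$ indexes the $s$ largest blocks of $h$.

Since $x$ is feasible for \eqref{prog}, we have $\|\Phi h\|_2\leq2\rho$ and $\|x+h\|_{2,\I}\leq\|x\|_{2,\I}$. If $T$ indexes the $s$ largest blocks of $x$, the latter inequality gives
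$$\|x_T\|_{2,\I}-\|h_T\|_{2,\I}+\|h_{T^c}\|_{2,\I}-\|x_{T^c}\|_{2,\I}\leq\|x_T\|_{2,\I}+\|x_{T^c}\|_{2,\I}.$$
By the choice of $S$, we have $\|w\|_{2,\I}\leq\|h_{T^c}\|_{2,\I}$ and $\|h_T\|_{2,\I}\leq\|a\|_{2,\I}\leq\sqrt sH$. Also, no block of $w$ has larger norm than any $h[i]$ with $i\in S$. Therefore
\begin{equation}\label{tail}
\|w\|_{2,\I}\leq\sqrt s\,(H+2\sigma),\qquad\|w\|_{2,\infty}\leq H/\sqrt s.
\end{equation}
Lemma \ref{key} with $r=(H+2\sigma)/\sqrt s$ now shows that
\begin{equation}\label{applied}
t(1+\delta)H^2-t\langle\Phi a,\Phi h\rangle\leq\delta\big(3H^2+(H+2\sigma)^2\big).
\end{equation}

To estimate the inner product, take $m=\min\{k,s\}$ in Lemma \ref{sample}, so that $p\geq\min\{t,1\}$ and $t/\sqrt p\leq\tilde t$. By convexity and \eqref{rip},
$$p^2\|\Phi a\|_2^2=\|\E\,\Phi a_\Pi\|_2^2\leq\E\|\Phi a_\Pi\|_2^2\leq(1+\delta)pH^2.$$
Thus $t\langle\Phi a,\Phi h\rangle\leq\eta H$, where $\eta=2\rho\,\tilde t\sqrt{1+\delta}$, and \eqref{applied} implies
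$$DH^2\leq(\eta+4\delta\sigma)H+4\delta\sigma^2.$$
For $\beta,\gamma\geq0$, the inequality $H^2\leq\beta H+\gamma$ forces $H\leq\beta+\sqrt\gamma$. Hence
\begin{equation}\label{H}
H\leq\frac{\eta+(4\delta+2\sqrt{D\delta})\,\sigma}{D}.
\end{equation}
Finally, by \eqref{tail},
$$\|h\|_2^2\leq H^2+\|w\|_{2,\infty}\|w\|_{2,\I}\leq2H^2+2H\sigma\leq2(H+\sigma/2)^2.$$
Taking square roots and inserting \eqref{H} gives \eqref{bound}.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{sharp}.}
Let $e$ be a unit vector whose first $2s$ blocks each have norm $1/\sqrt{2s}$. As the rows of $\Phi$, take an orthonormal basis of $e^\perp$ multiplied by $2/\sqrt{4-t}$. Then $\Phi e=0$. Since $e$ is the difference of two block $s$-sparse vectors, these two vectors have the same image.

Let $k=\lceil ts\rceil\leq2s$. Every block $k$-sparse unit vector $z$ satisfies
$$\|\Phi z\|_2^2-1=\frac{t-4\langle e,z\rangle^2}{4-t},\qquad 0\leq\langle e,z\rangle^2\leq\frac{k}{2s}.$$
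The upper bound is the Cauchy--Schwarz inequality, and it is attained by normalizing the restriction of $e$ to its first $k$ blocks. As $2k/s-t\geq t$, it follows that
$$\delta_{ts|\I}=\frac{2k/s-t}{4-t}=\frac{t}{4-t}+\frac{2(k-ts)}{(4-t)s}.$$
The last term is less than $1/s$, and it vanishes when $ts$ is an integer.\qed

\section{Conclusions}

The sharp condition $\delta_{ts|\I}<t/(4-t)$, with the full error bound of \cite{HWWZ}, follows from averaging the single comparison \eqref{pair} over subsets of the head. The measurements control $R(a,a+w)$, so $R(a)$ and $R(a,w)$ should carry equal weights in \eqref{affine}. This means $p-q=2q$, which is the ratio $3:1$. The head has only $s$ blocks, so this choice requires $3t/4\leq1$, which accounts for the endpoint $4/3$. The argument also covers the non-integer orders with $\lceil ts\rceil\geq4s/3$, such as $s=2$ and $t=5/4$, which the rounding step in \cite{HWWZ} does not discuss.

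\begin{thebibliography}{99}

\bibitem{CZ13} T. T. Cai and A. Zhang, Sharp RIP bound for sparse signal and low-rank matrix recovery, Appl. Comput. Harmon. Anal. 35 (2013), 74--93.

\bibitem{CZ14} T. T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inform. Theory 60 (2014), 122--132.

\bibitem{CT} E. J. Cand\`es and T. Tao, Decoding by linear programming, IEEE Trans. Inform. Theory 51 (2005), 4203--4215.

\bibitem{CL} W. Chen and Y. Li, The high order block RIP condition for signal recovery, arXiv:1610.06294, 2016.

\bibitem{EM} Y. C. Eldar and M. Mishali, Robust recovery of signals from a structured union of subspaces, IEEE Trans. Inform. Theory 55 (2009), 5302--5316.

\bibitem{HWWZ} J. Huang, J. Wang, W. Wang and F. Zhang, A sharp sufficient condition of block signal recovery via $l_2/l_1$-minimization, arXiv:1710.11125, 2017.

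\bibitem{LL} J. Lin and S. Li, Block sparse recovery via mixed $l_2/l_1$ minimization, Acta Math. Sin. (Engl. Ser.) 29 (2013), 1401--1412.

\bibitem{XX} G. Xu and Z. Xu, On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals, arXiv:1305.6021, 2013.

\bibitem{ZL} R. Zhang and S. Li, A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<\frac43)$, IEEE Trans. Inform. Theory 64 (2018), 1699--1705.

\bibitem{RYZ} R. Y. Zhang, Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO, arXiv:2608.29018, 2026.

\end{thebibliography}
\end{document}
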